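# Short Proofs of the Guarantees for Trinary-Projection Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give short proofs of the three theorems of Wang et al. on trinary-projection (TP) trees, with the original constants. The main one concerns a balanced orthogonal TP tree on $n$ points in $\mathbb{R}^d$, with one point per leaf and cells of aspect ratio at most $\alpha$. It says that $k$ $(1+\varepsilon)$-approximate nearest neighbors can be found in $O(d(c+k)\log n)$ time, where $c=\lceil 1+2\alpha\sqrt d/\varepsilon\rceil^d$. We store one point and one radius at each node, scan the tree level by level, and count the large cells near the query by giving them distinct words of length $d$. The proof needs no priority queue and no point-to-cell distances. The other two theorems, which bound the variance lost by restricting the projection direction, follow from one application of the Pythagorean theorem.

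**Index Terms**—Approximate nearest neighbor search, trinary-projection trees, packing, level-wise search.

## 1 Introduction

Partition trees are among the oldest tools for nearest neighbor search. Let $\mathcal X$ be a set of $n\ge2$ points in Euclidean space $\mathbb R^d$, let $\mathbf q$ be a query, and let $\delta_1\le\dots\le\delta_n$ be the distances from $\mathbf q$ to the points of $\mathcal X$. A *sequence of $k$ $(1+\varepsilon)$-approximate nearest neighbors* consists of $k$ distinct data points, the $i$-th of which is within distance $(1+\varepsilon)\delta_i$ of $\mathbf q$.

The trinary-projection (TP) tree of Wang et al. [13] splits the data by hyperplanes whose normals have entries in $\{-1,0,1\}$. Three theorems support it. The first two say that a restricted search for the normal loses little variance. The third, which we regard as the main one, bounds the query time of an orthogonal TP tree in terms of the aspect ratio of its cells. We prove all three and keep their numbering. We first describe the earlier arguments and then our own.

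### 1.1 Related Work

#### 1.1.1 Priority Search and Packing

The model for the query-time theorem is the analysis of box-decomposition trees by Arya et al. [2], summarized in [11]. Leaves are visited in order of their distance from the query. Apart from about $k$ exceptions, each visited cell is both large and close, and a grid argument limits the number of such cells. The running time also depends on a heap with constant amortized insertion cost and on fast computation of the distance to a cell [1]. We take from [2] both the use of equally spaced marks and the separate count of the $k$ exceptions.

The cells in [2] are axis-parallel. Packing bounds for oblique cuts are known for balanced aspect ratio trees [8] and random projection trees [7], with different constants. Bazzani and Dasgupta [3] recently used a volume argument to analyze exact search in KD trees on uniform data.

#### 1.1.2 Level-Wise Search

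It is standard to traverse a hierarchy one level at a time, pruning with a representative point and a radius. This is done for quadtrees [9], for cover trees [4], and, with a selection step for $k$ neighbors, in the breadth-first sieve of Prior et al. [12]. Our search is an instance of this scheme.

#### 1.1.3 Others

The inequality behind our variance bounds is classical: a Rayleigh quotient of a positive semidefinite matrix is at most its trace. Related inequalities for block matrices can be found in [6].

The proofs of Wang et al. are in a supplement to [13] that was not available to us. Our comparison is therefore with the published argument of [2], and we cannot rule out overlap with that supplement.

### 1.2 Our Approach

Two difficulties arise when the argument of [2] is applied to an orthogonal TP tree.

First, different branches use different directions, so no single grid is aligned with all the cells. We number the directions on each path *in order of first appearance*. Two paths then give the same number to the cut that separates them, and the count needs nothing more. This is the one step that we have not seen in the works above.

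Second, oblique cuts of a bounding box leave nonrectangular cells, whose distances from the query are awkward to compute. We never compute them. Each level of the tree is counted separately, so cells need not be ordered, and two crude lower bounds suffice. Table 1 lists the differences. The only outside result that we use is linear-time selection, which for $k=1$ amounts to taking a minimum.

**TABLE 1.** Ingredients of the query-time proof.

| | Argument of [2] | This paper |
|---|---|---|
| order of visits | by distance to the cell | by depth |
| pending nodes | heap with amortized bounds | list |
| distances computed | to points and cells | to points and half-spaces |
| packing | one grid for all cells | marks on a line, for any orientations |

## 2 Definition

This section fixes the notation and the hypotheses.

### 2.1 Trinary Projection

Let $\mathcal T=\{-1,0,1\}^d\setminus\{\mathbf 0\}$. For the finite nonempty set $\tilde{\mathcal X}$ that is to be split, and for $\mathbf w\neq\mathbf 0$, put
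$$h(\mathbf w)=\operatorname{Var}_{\mathbf x\in\tilde{\mathcal X}}\big[\mathbf w^T\mathbf x/\|\mathbf w\|\big].$$
Norms without a subscript are Euclidean.

### 2.2 Orthogonal TP Tree

A *TP tree* is a binary tree in which each internal node has a *cut*, a hyperplane with normal in $\mathcal T$. The two closed half-spaces of the cut are assigned to the two children. The *half-spaces of $v$* are all those assigned along the path from the root to $v$. The root cell is a region containing $\mathcal X$, such as a bounding box. The *cell* $C_v$ is its intersection with the half-spaces of $v$, and it contains the set $\mathcal X_v$ of points stored in the leaves below $v$.

As in the complexity analysis of [13, Section 4], each leaf stores one point and the tree is *balanced*, meaning that its height is $O(\log n)$. Median splits ensure this.

The tree is *orthogonal* if any two normals on a root-to-leaf path are parallel or orthogonal. Rescale the normals to unit length with the first nonzero entry positive, so that parallel normals are equal. For a node $v$, list the distinct normals at its proper ancestors in order of first appearance from the root. Complete the list to an orthonormal basis $\mathbf u_1,\dots,\mathbf u_d$, the *frame* of $v$. The half-spaces of $v$ intersect in
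$$\{\mathbf x:\ \mathbf u_j^T\mathbf x\in I_j(v)\text{ for } j=1,\dots,d\},$$
where each $I_j(v)$ is a closed interval, possibly unbounded.

### 2.3 Aspect Ratio

The aspect ratio of a rectangular cell is its longest side divided by its shortest side. For a general cell, one may divide its largest extent along a frame vector by its smallest, or divide the diameter of its smallest enclosing ball by that of its largest inscribed ball. Our proof covers all three conventions.

Let $\alpha<\infty$ bound the aspect ratio of every cell, and let $s$ be the denominator of the chosen ratio for $C_v$. In each case $\operatorname{diam}C_v\le\alpha\sqrt d\,s$. Also $s\le|I_j(v)|$, because $C_v$ lies in a slab of that width normal to $\mathbf u_j$. Hence
$$\operatorname{diam}C_v\le\alpha\sqrt d\;|I_j(v)|\qquad(j=1,\dots,d).\tag{1}$$
This is the only property of $\alpha$ that we use.

## 3 Construction

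The construction seeks a normal $\mathbf w\in\mathcal T$ with large $h(\mathbf w)$. Since $\mathcal T$ is exponentially large, only part of it is examined. The proofs of the following bounds are in Section 5.1.

### 3.1 Coordinate-Wise Enumeration

Let $\mathbf b_1,\dots,\mathbf b_d$ be the coordinate unit vectors in any order, and let $\mathcal T_i=\mathcal T\cap\operatorname{span}(\mathbf b_1,\dots,\mathbf b_i)$.

**Theorem 1.** *For $1\le i\le d$,*
$$\max_{\mathbf w\in\mathcal T_i}h(\mathbf w)\ \ge\ \max_{\mathbf w\in\mathcal T}h(\mathbf w)-\sum_{j>i}h(\mathbf b_j).$$

The bound is strongest for the order $\mathbf b_1^*,\dots,\mathbf b_d^*$ of nonincreasing variance. That special case is Corollary 1 of [13].

### 3.2 Cardinality-Wise Enumeration

The scheme of Jia et al. [10] limits the number of nonzero entries instead of their positions.

**Theorem 2.** *For $1\le i\le d$,*
$$\max_{\mathbf w\in\mathcal T,\ \|\mathbf w\|_1\le i}h(\mathbf w)\ \ge\ \max_{\mathbf w\in\mathcal T}h(\mathbf w)-\sum_{j>i}h(\mathbf b^*_j).$$

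Both theorems are sharp. For $\tilde{\mathcal X}=\{\pm(1,\dots,1)\}$, each side of each inequality equals $i$.

## 4 Search

### 4.1 Lower Bounds

At each node $v$ we store a *representative* $\mathbf p_v$, the point in its leftmost leaf, and the radius
$$\rho_v=\max_{\mathbf x\in\mathcal X_v}\|\mathbf x-\mathbf p_v\|\le\operatorname{diam}C_v.$$
Given $\mathbf q$, let $g(v)$ be the largest distance from $\mathbf q$ to a half-space of $v$, with $g(\text{root})=0$. Put
$$\ell(v)=\max\{g(v),\ \|\mathbf q-\mathbf p_v\|-\rho_v\}.\tag{2}$$
Every $\mathbf x\in\mathcal X_v$ lies in all the half-spaces of $v$ and within $\rho_v$ of $\mathbf p_v$, so $\|\mathbf q-\mathbf x\|\ge\ell(v)$.

A child has just one more half-space than its parent. Thus $g(v)$ and $\ell(v)$ take $O(d)$ time to compute from the parent's value of $g$. Arithmetic operations and square roots have unit cost.

### 4.2 Level-Wise Query

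Algorithm 1 processes one level in each round.

**Algorithm 1** Level-wise query

```
Procedure LevelWiseQuery(q, k, ε)
1. A ← {root};  S ← {p_root};
2. while A is not empty do
3.     D ← k-th smallest distance from q to a point of S (∞ if |S| < k);
4.     r ← D / (1 + ε);
5.     E ← {v in A : v is internal and ℓ(v) < r};      /* expanded nodes */
6.     A ← the children of the nodes in E;
7.     add to S the representative of the right child of each node in E;
8.     if |S| > k, keep only the k points of S nearest to q;
9. end while
10. return S, sorted by distance from q;
```

Call a point *seen* once it has been added to $S$. The root and the right children have distinct leftmost leaves, so no point is added twice. A left child shares its parent's representative, so at the start of each round every node of $A$ has a seen representative. The value $D$ is the $k$-th smallest distance to a seen point, and it never increases.

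**Theorem 3.** *Let $n$ points of $\mathbb R^d$ be stored, one per leaf, in a balanced orthogonal TP tree whose cells have aspect ratio at most $\alpha$. For $\varepsilon>0$ put*
$$c=\Big\lceil1+\frac{2\alpha\sqrt d}{\varepsilon}\Big\rceil^d.$$
*For every query $\mathbf q$ and every $1\le k\le n$, Algorithm 1 returns a sequence of $k$ $(1+\varepsilon)$-approximate nearest neighbors in $O(d(c+k)\log n)$ time. In particular, one such neighbor is found in $O(dc\log n)$ time.*

## 5 Analysis

### 5.1 Variance

*Proof of Theorem 1.* Translate $\tilde{\mathcal X}$ to have mean zero, and let $\mathbf w$ maximize $h$ on $\mathcal T$. Obtain $\mathbf v$ from $\mathbf w$ by setting its coordinates along $\mathbf b_{i+1},\dots,\mathbf b_d$ to zero. If this gives $\mathbf 0$, take $\mathbf v=\mathbf b_1$ instead. Then $\mathbf v\in\mathcal T_i$, and the pairwise orthogonal vectors $\mathbf v,\mathbf b_{i+1},\dots,\mathbf b_d$ span a subspace containing $\mathbf w$.

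The projection of any $\mathbf x$ onto the line through $\mathbf w$ is no longer than its projection onto this subspace. By the Pythagorean theorem,
$$\frac{(\mathbf w^T\mathbf x)^2}{\|\mathbf w\|^2}\le\frac{(\mathbf v^T\mathbf x)^2}{\|\mathbf v\|^2}+\sum_{j>i}(\mathbf b_j^T\mathbf x)^2.$$
Averaging over $\tilde{\mathcal X}$ gives $h(\mathbf w)\le h(\mathbf v)+\sum_{j>i}h(\mathbf b_j)$. ∎

*Proof of Theorem 2.* Apply Theorem 1 to the order $\mathbf b_1^*,\dots,\mathbf b_d^*$, and note that $\|\mathbf v\|_1\le i$ for all $\mathbf v\in\mathcal T_i$. ∎

### 5.2 Packing

**Lemma 1.** *In the setting of Theorem 3, let $0<r<\infty$. Let $V$ be a set of nodes, none an ancestor of another, such that $g(v)<r$ and $\operatorname{diam}C_v>\varepsilon r$ for all $v\in V$. Then $|V|\le c$.*

*Proof.* Take $\mathbf q$ as the origin. Place $m=\lceil1+2\alpha\sqrt d/\varepsilon\rceil$ equally spaced marks on $[-r,r]$, including both ends. Their spacing is $2r/(m-1)\le\varepsilon r/(\alpha\sqrt d)$.

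Let $v\in V$. Each interval $I_j(v)$ begins below $r$ and ends above $-r$, because $g(v)<r$. By (1), it is longer than the spacing. Its interior therefore contains a mark, since otherwise the interval would lie between two consecutive marks. Choosing one such mark for each $j$ gives $v$ a word of length $d$.

Consider two distinct nodes of $V$, and let $\mathbf u^T\mathbf x=b$ be the cut at their lowest common ancestor. Their paths agree down to this cut, so $\mathbf u$ has the same index $j$ in both frames. The $j$-th mark of one node is below $b$, and that of the other is above $b$. The words are therefore distinct, and $|V|\le m^d=c$. ∎

### 5.3 Search Time Complexity

*Proof of Theorem 3.* **Correctness.** Let $D^*$ be the value of $D$ in the last round, during which $S$ does not change. A point $\mathbf x$ that is never seen lies below an internal node $v$ that entered $A$ and was not expanded. With $r$ as in that round,
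$$\|\mathbf q-\mathbf x\|\ge\ell(v)\ge r\ge D^*/(1+\varepsilon).$$
Thus either all points are seen or $D^*$ is finite, and in both cases $k$ points are returned.

Fix $i\le k$. If the $i$ nearest data points were all seen, the $i$-th output is at distance $\delta_i$. Otherwise $\delta_i\ge D^*/(1+\varepsilon)$, and the $i$-th output is at distance at most $D^*\le(1+\varepsilon)\delta_i$.

**Time.** Fix a round. The nodes of $E$ have the same depth, so their representatives are distinct seen points. Fewer than $k$ of these are at distance less than $D$ from $\mathbf q$. If $D=\infty$, this accounts for all of $E$. Every other $v\in E$ satisfies $\|\mathbf q-\mathbf p_v\|\ge(1+\varepsilon)r$ and $\ell(v)<r$. By (2),
$$0\le g(v)<r\qquad\text{and}\qquad\operatorname{diam}C_v\ge\rho_v>\|\mathbf q-\mathbf p_v\|-r\ge\varepsilon r.$$
Lemma 1 now gives $|E|<c+k$.

Each round therefore handles $O(c+k)$ nodes and points, at cost $O(d)$ each. Lines 3 and 8 fit within this cost, because the $k$ smallest of $N$ numbers can be selected in $O(N)$ time [5]. There are $O(\log n)$ rounds, and the final sort takes $O(k\log n)$ time. The total is $O(d(c+k)\log n)$. ∎

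## 6 Discussion

### 6.1 Storage Cost

The representatives and radii add one pointer and one number to each node. Computing them takes $O(dn)$ time per level, or $O(dn\log n)$ in all. Both costs are within the storage and construction bounds of [13, Section 4]. The stored data do not depend on $\varepsilon$ or $k$, and the algorithm does not need to know $\alpha$.

### 6.2 Priority Search

The statement of Theorem 3 in [13] does not name an algorithm, but the surrounding text uses priority search. Lemma 1 also bounds the number of leaves examined by that search, through the argument of [2].

Suppose that leaves are examined in nondecreasing order of $\operatorname{dist}(\mathbf q,C_v)$, until the next distance is at least $r=D/(1+\varepsilon)$. Here $D$ is again the $k$-th smallest distance found so far, or $\infty$ if fewer than $k$ points have been found. Take the values of $D$ and $r$ just before the last examined leaf. Fewer than $k$ earlier leaves hold a point at distance less than $D$. Every other earlier leaf has $g(v)\le\operatorname{dist}(\mathbf q,C_v)<r$ and holds a point at distance at least $(1+\varepsilon)r$, so $\operatorname{diam}C_v>\varepsilon r$.

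By Lemma 1, at most $c+k$ leaves are examined. Priority search thus meets the same time bound whenever the leaves can be listed in this order at amortized cost $O(d\log n)$ each. Algorithm 1 does not need that assumption.

## 7 Conclusion

The two variance bounds for TP trees come from comparing the projection onto a line with the projection onto a subspace that contains it. The query-time bound for balanced orthogonal TP trees with cells of bounded aspect ratio comes from one count: fewer than $c+k$ nodes are expanded on each level. The count holds because the large cells near the query receive distinct words once directions are numbered by first appearance.

## References

[1] S. Arya and D. M. Mount. Algorithms for fast vector quantization. In *Data Compression Conference*, pages 381–390, 1993.

[2] S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM*, 45(6):891–923, 1998.

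[3] M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.

[4] A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. In *ICML*, pages 97–104, 2006.

[5] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7(4):448–461, 1973.

[6] J.-C. Bourin, E.-Y. Lee, and M. Lin. On a decomposition lemma for positive semi-definite block-matrices. arXiv:1202.0473, 2012.

[7] A. Dhesi and P. Kar. Random projection trees revisited. In *NIPS*, 2010. arXiv:1010.3812.

[8] C. A. Duncan, M. T. Goodrich, and S. Kobourov. Balanced aspect ratio trees: Combining the advantages of k-d trees and octrees. *J. Algorithms*, 38(1):303–333, 2001.

[9] S. Har-Peled. *Geometric Approximation Algorithms*. American Mathematical Society, 2011.

[10] Y. Jia, J. Wang, G. Zeng, H. Zha, and X.-S. Hua. Optimizing kd-trees for scalable visual descriptor indexing. In *CVPR*, pages 3392–3399, 2010.

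[11] S. Maneewongvatana and D. M. Mount. Analysis of approximate nearest neighbor searching with clustered point sets. arXiv:cs/9901013, 1999.

[12] M. E. Prior, T. J. Howard III, O. McLaughlin, T. Ferguson, N. Ishaq, and N. M. Daniels. Let them have CAKES: A cutting-edge algorithm for scalable, efficient, and exact search on big data. arXiv:2309.05491, 2023.

[13] J. Wang, N. Wang, Y. Jia, J. Li, G. Zeng, H. Zha, and X.-S. Hua. Trinary-projection trees for approximate nearest neighbor search. *IEEE Trans. Pattern Anal. Mach. Intell.*, 36(2):388–403, 2014.
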